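# Submodularity and the feasible cumulative constraint with identical tasks: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Magos and Mourtos showed that, if a cumulative constraint on identical tasks has a solution, then the convex hull of its solutions is a generalized polymatroid, described by explicit bounds on sums of start times. We give a short, self-contained proof. It rests on one family of schedules, in which some tasks start as early as possible and the rest as late as possible. These schedules yield the convex hull, total dual integrality, supermodularity, submodularity and compliance together. We show that the feasibility assumption cannot be dropped. We also include a self-contained proof of the companion result that two generalized polymatroid systems, on possibly different ground sets, are jointly totally dual integral.

**Keywords** Submodular system · G-polymatroid · Global constraint · Cumulative

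**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

A solver that combines Constraint Programming with Linear Programming needs linear descriptions of its global constraints, ideally of the convex hulls of their solutions. Such descriptions are known for *alldifferent* [15] and for certain systems of alldifferent constraints [1], and the submodular structure of the former is studied in [10]. For *cumulative*, Hooker and Yan [8] derived lower bounds on sums of start times of identical tasks. Queyranne and Schulz [14] had earlier shown that unit jobs on parallel machines, with compatible release dates and no deadlines, give a supermodular polyhedron.

Magos and Mourtos [11] treated identical tasks whose start times are bounded on both sides. For feasible instances, they determined the convex hull of the schedules [11, Theorem 8] and proved that it is a generalized polymatroid [11, Theorem 13]. Their proof has three parts: an exchange argument for the hull, a study of first differences for submodularity and supermodularity, and an appendix of several pages for compliance. The appendix expands products of ceiling functions and splits into cases according to remainders. We know of no other proof of this two-sided result.

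The present note replaces all three parts by one observation: the beginning of the earliest schedule, followed by the end of the latest schedule, is again a schedule (Lemma 7). Each inequality in the definition of a generalized polymatroid then follows in one line, by evaluating such a schedule. The same schedules maximize every linear function, which gives the hull. No theorem on submodular functions is invoked.

The general ideas behind this argument are classical. Certifying a greedy point by a dual solution on level sets is due to Edmonds [2], and extends to two-sided systems [6, 7]. That such certificates in turn force a generalized polymatroid is shown in general by Frank, Király, Pap and Pritchard [5]. Pairs of bounds given by partial sums of two monotone vectors also arise in electric vehicle charging [12]. Our contribution is the short route to the theorem of [11], given in Section 3. Section 4 reproves the result of [11] on two systems, and the main proof does not depend on it. We do not revisit the statements of [11] on dimension and facets.

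## 2 Background

### 2.1 Polytopes and integrality

All ground sets are finite. For $x\in\mathbb R^S$ and $K\subseteq S$, we write $x(K)=\sum_{j\in K}x_j$, and $\chi_K$ denotes the incidence vector of $K$. A polytope is *integral* if its vertices are integer vectors.

**Definition 1** ([3]) A system $Mx\le d$ is *totally dual integral* (TDI) if, for every integer $w$ with $\max\{wx: Mx\le d\}$ finite, the dual $\min\{yd: yM=w,\ y\ge0\}$ has an integer optimal solution.

### 2.2 Submodularity

For $f,g:2^S\to\mathbb R$ with $f(\emptyset)=g(\emptyset)=0$, let
$$Q(S,f,g)=\{x\in\mathbb R^S: f(K)\le x(K)\le g(K)\ \text{ for all } K\subseteq S\}.$$

**Definition 2** ([6]) The pair $(f,g)$ is *strong* if, for all $A,B\subseteq S$,
$$g(A\cup B)+g(A\cap B)\le g(A)+g(B),\tag{1}$$
$$f(A\cup B)+f(A\cap B)\ge f(A)+f(B),\tag{2}$$
$$g(A\setminus B)-f(B\setminus A)\le g(A)-f(B).\tag{3}$$
These conditions are called *submodularity*, *supermodularity* and *compliance*, respectively. For a strong pair, $Q(S,f,g)$ is a *generalized polymatroid* (g-polymatroid).

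The next definition and lemma do not require the pair to be strong.

**Definition 3** The *level sets* of $w\in\mathbb R^S$ are $U_t=\{j:w_j\ge t\}$ and $L_t=\{j:w_j\le -t\}$, for $t>0$. A point $v\in Q(S,f,g)$ is *tight for $w$* if $v(U_t)=g(U_t)$ and $v(L_t)=f(L_t)$ for all $t>0$.

The dual of maximizing $wx$ over $Q(S,f,g)$ is
$$\min\Big\{\sum_K\big(y_Kg(K)-z_Kf(K)\big):\ \sum_K(y_K-z_K)\chi_K=w,\ \ y,z\ge0\Big\},\tag{4}$$
where $K$ ranges over the non-empty subsets of $S$.

**Lemma 4** *If $v$ is tight for $w$, then $v$ maximizes $wx$ over $Q(S,f,g)$. If moreover $w$ is integer, then (4) has an integer optimal solution.*

*Proof* Let $y_K$ and $z_K$ be the lengths of the intervals $\{t>0:U_t=K\}$ and $\{t>0:L_t=K\}$. They are integers when $w$ is. Since $\sum_{K\ni j}y_K=\max(w_j,0)$ and $\sum_{K\ni j}z_K=\max(-w_j,0)$, the pair $(y,z)$ is feasible for (4). By tightness, its cost is $\sum_K(y_K-z_K)v(K)=wv$. By weak duality, both $v$ and $(y,z)$ are optimal. □

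## 3 The cumulative constraint with identical tasks

Let $N=\{1,\dots,n\}$, $n\ge 1$, be a set of tasks. Each task runs without interruption for $p_0>0$ time units and uses $c_0$ units of a resource of capacity $C$, where $0<c_0\le C$. Thus $\delta=\lfloor C/c_0\rfloor$ tasks can run at once. A *schedule* is a vector $s\in[r_0,r_1]^N$ such that no real number lies in more than $\delta$ of the intervals $[s_j,s_j+p_0)$. Discrete time is covered by Corollary 10. Any permutation of a schedule is a schedule.

Following [11], put $\rho(K)=\lceil |K|/\delta\rceil-1$ and
$$f(K)=|K|r_0+p_0\,\rho(K)\Big(|K|-\tfrac\delta2(\rho(K)+1)\Big),$$
$$g(K)=|K|r_1-p_0\,\rho(K)\Big(|K|-\tfrac\delta2(\rho(K)+1)\Big),$$
and let $P_S=Q(N,f,g)$. The feasibility assumption is
$$r_1\ge r_0+p_0\,\rho(N).\tag{5}$$
It is not displayed in the statements of Theorems 8 and 13 of [11], but their proofs work under it. Proposition 12 below shows that it is needed.

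We use the closed forms of $f$ and $g$ only once, to write them as partial sums. For $i\in N$, define
$$a_i=r_0+p_0\Big\lfloor\frac{i-1}{\delta}\Big\rfloor,\qquad b_i=r_1-p_0\Big\lfloor\frac{n-i}{\delta}\Big\rfloor .$$
Let $|K|=k\ge1$. For $h=1,\dots,\rho(K)$, exactly $k-h\delta$ indices $i\le k$ have $\lfloor (i-1)/\delta\rfloor\ge h$, and none has a value above $\rho(K)$. Summing over $h$ gives $\sum_{i\le k}\lfloor (i-1)/\delta\rfloor=\rho(K)\big(k-\tfrac\delta2(\rho(K)+1)\big)$. Hence
$$f(K)=a_1+\dots+a_k,\qquad g(K)=b_{n-k+1}+\dots+b_n .\tag{6}$$
For $k=0$, all these expressions vanish.

**Remark 5** Some tasks run at a common moment exactly when their earliest and latest start times differ by less than $p_0$. Therefore a non-decreasing vector $s\in[r_0,r_1]^N$ is a schedule if and only if
$$s_{i+\delta}\ge s_i+p_0\qquad(1\le i\le n-\delta).\tag{7}$$

**Proposition 6** *Every schedule lies in $P_S$.*

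*Proof* By symmetry, assume that the schedule $s$ is non-decreasing. Iterating (7) gives $a_i\le s_i\le b_i$ for all $i$. Now $s(K)$ lies between the sum of the first $|K|$ entries of $s$ and the sum of its last $|K|$ entries, so (6) applies. □

The following lemma is the heart of the proof.

**Lemma 7** *Assume (5). Then*
$$v^m=(a_1,\dots,a_m,\,b_{m+1},\dots,b_n)$$
*is a schedule for each $m=0,\dots,n$. For every $w\in\mathbb R^N$, a permutation of some $v^m$ is tight for $w$.*

*Proof* Since $\lfloor\frac{i-1}\delta\rfloor+\lfloor\frac{n-i}\delta\rfloor\le\lfloor\frac{n-1}\delta\rfloor=\rho(N)$, assumption (5) gives
$$r_0\le a_i\le b_i\le r_1\qquad(i\in N).\tag{8}$$
Both $a$ and $b$ are non-decreasing and satisfy (7). Switching from $a$ to $b$ preserves these two properties, because $b_j-a_i\ge a_j-a_i$. So $v^m$ is a schedule by Remark 5, and it lies in $P_S$ by Proposition 6.

Given $w$, number the tasks so that $w_1\le\dots\le w_n$, and let $m$ be the number of negative entries. Each $L_t$ is an initial segment of $\{1,\dots,m\}$, and each $U_t$ is a final segment of $\{m+1,\dots,n\}$. By (6), $v^m$ is tight for $w$. □

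*Example 1* Take the instance of [11, Example 1], with $n=7$, $\delta=2$, $p_0=3$, $r_0=2$ and $r_1=14$. Then $a=(2,2,5,5,8,8,11)$ and $b=(5,8,8,11,11,14,14)$. The schedule $v^3=(2,2,5,11,11,14,14)$ attains both $f(\{1,2,3\})=9$ and $g(\{4,5,6,7\})=50$.

We now obtain Theorems 8 and 13 of [11].

**Theorem 8** *Assume (5). Then $P_S$ is the convex hull of the schedules, and its defining system is TDI.*

*Proof* Let $V$ be the finite set of permutations of $v^0,\dots,v^n$. By Lemma 7 and Proposition 6,
$$\operatorname{conv}V\subseteq\operatorname{conv}\{\text{schedules}\}\subseteq P_S .$$
By Lemmas 7 and 4, every linear function attains its maximum over $P_S$ in $V$. Thus no point of $P_S$ can be separated from $\operatorname{conv}V$, and the three sets coincide. The same two lemmas give total dual integrality. □

**Theorem 9** *Assume (5). Then $(f,g)$ is a strong pair, so $P_S$ is a generalized polymatroid.*

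*Proof* Let $A,B\subseteq N$. By Lemma 7, there are points $u,v,x\in P_S$ that are tight for $\chi_A+\chi_B$, $-\chi_A-\chi_B$ and $\chi_A-\chi_B$, respectively. In the first two cases $A\cup B$ and $A\cap B$ are level sets. In the third, $U_1=A\setminus B$ and $L_1=B\setminus A$. Hence
$$\begin{aligned}
g(A\cup B)+g(A\cap B)&=u(A)+u(B)\le g(A)+g(B),\\
f(A\cup B)+f(A\cap B)&=v(A)+v(B)\ge f(A)+f(B),\\
g(A\setminus B)-f(B\setminus A)&=x(A)-x(B)\le g(A)-f(B).\qquad\square
\end{aligned}$$

**Corollary 10** *If (5) holds and $r_0,r_1,p_0$ are integers, then $P_S$ is integral and is the convex hull of the integer schedules.*

*Proof* The set $V$ above consists of integer schedules. □

With integer data and integer start times, it suffices to check the capacity at integer times. Corollary 10 is therefore the discrete-time form of Theorem 8.

**Remark 11** If only Theorem 9 is wanted, (6) and (8) suffice. Inequalities (1) and (2) hold because $g$ and $f$ are concave and convex functions of $|K|$, respectively. For (3), the bound $|B\setminus A|\le n-|A|$ and the monotonicity of $a$ give
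$$f(B)-f(B\setminus A)=\sum_{i=1}^{|A\cap B|}a_{|B\setminus A|+i}\ \le\ \sum_{i=1}^{|A\cap B|}b_{n-|A|+i}=g(A)-g(A\setminus B).$$
This line is the inequality to which the appendix of [11] is devoted.

It remains to explain why (5) is no loss of strength.

**Proposition 12** *If (5) fails, then there is no schedule and $(f,g)$ is not compliant. In that case $P_S$ can be non-empty and differ from every g-polymatroid.*

*Proof* Condition (5) is equivalent to $a_1\le b_1$. This inequality follows from the existence of a schedule, by the proof of Proposition 6. It is also (3) for $A=N$ and $B=\{1\}$.

For the last claim, take $n=5$, $\delta=2$, $p_0=3$, $r_0=0$ and $r_1=5$. On sets of sizes $1,\dots,5$, the values of $f$ are $0,0,3,6,12$ and those of $g$ are $5,10,12,14,13$. So $P_S$ contains $x=(0,0,3,4,5)$ and $x'=(0,1,2,5,5)$.

Suppose that $P_S=Q(N,f',g')$ for a strong pair $(f',g')$. Each bound $f'(K)$ and $g'(K)$ is attained on $P_S$, by Lemma 13 below with $w=\mp\chi_K$. For $A=\{3,4,5\}$ and $B=\{1,2,3\}$, we get $g'(A)-f'(B)\le 12-3=9$. However,
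$$g'(A\setminus B)-f'(B\setminus A)\ge x'(\{4,5\})-x(\{1,2\})=10,$$
which contradicts (3). □

Thus (5) characterizes the existence of a schedule. Contrary to a remark in [11], it does not characterize solvability of the linear system.

## 4 The polytope of two strong pairs

Theorem 22 of [11] concerns two strong pairs on different ground sets. It is proved there by extending both pairs to a common ground set and applying the intersection theorem of [6]. We give a direct proof, in which the ground sets play no role. We claim no novelty for its ingredients: the greedy algorithm [2, 6, 7], weight splitting [4], and the rounding property of the Lovász extension familiar from discrete convex analysis [9, 13].

The first step is the classical converse of the argument for Theorem 9.

**Lemma 13** *If $(f,g)$ is a strong pair on $S$, then for every $w\in\mathbb R^S$ some point of $Q(S,f,g)$ is tight for $w$.*

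*Proof* Number $S=\{1,\dots,n\}$ so that $w$ is non-decreasing, and let $m$ be the number of its negative entries. Put $I_i=\{1,\dots,i\}$ and $J_i=\{i,\dots,n\}$, with $I_0=J_{n+1}=\emptyset$. Define
$$v_i=f(I_i)-f(I_{i-1})\quad(i\le m),\qquad v_i=g(J_i)-g(J_{i+1})\quad(i>m).$$
The equalities of Definition 3 hold by telescoping. For $K\subseteq S$ and $i\in K$, we have
$$f(K\cap I_i)-f(K\cap I_{i-1})\le v_i\le g(K\cap J_i)-g(K\cap J_{i+1}).$$
For $i\le m$, these are (2) with $(A,B)=(K\cap I_i,I_{i-1})$ and (3) with $(A,B)=(K\cap J_i,I_i)$. For $i>m$, they are (3) with $(A,B)=(J_i,K\cap I_i)$ and (1) with $(A,B)=(K\cap J_i,J_{i+1})$. Summing over $i\in K$ gives $f(K)\le v(K)\le g(K)$. □

For a strong pair, the dual solution in the proof of Lemma 4 is therefore always optimal. So the value of (4) is
$$H(w)=\int_0^\infty\big(g(U_t)-f(L_t)\big)\,dt .$$
Let $\lfloor w+\theta\rfloor$ denote the vector with entries $\lfloor w_j+\theta\rfloor$. For all but finitely many $\theta\in(0,1)$, no $w_j+\theta$ is an integer. For such $\theta$, the level sets of $\lfloor w+\theta\rfloor$ at an integer $k\ge1$ are the level sets $U_{k-\theta}$ and $L_{k-1+\theta}$ of $w$. Hence
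$$\int_0^1H(\lfloor w+\theta\rfloor)\,d\theta=\sum_{k\ge1}\int_0^1\big(g(U_{k-\theta})-f(L_{k-1+\theta})\big)\,d\theta=H(w).\tag{9}$$

**Theorem 14** *For $i=0,1$, let $(f_i,g_i)$ be a strong pair on $S_i$. Then the following system in $x\in\mathbb R^{S_0\cup S_1}$ is TDI:*
$$f_i(K)\le x(K)\le g_i(K)\qquad(K\subseteq S_i,\ i=0,1).\tag{10}$$

*Proof* Let $H_i$ be the function $H$ of $(f_i,g_i)$, and identify vectors on $S_i$ with their extensions by zero. Take an integer $w$ for which the maximum $\mu$ of $wx$ subject to (10) is finite. An optimal dual solution consists of feasible solutions of (4) for two vectors $w^i\in\mathbb R^{S_i}$ with $w^0+w^1=w$. Thus $H_0(w^0)+H_1(w^1)\le\mu$.

For $\theta\in(0,1)$, put $u^0=\lfloor w^0+\theta\rfloor$ and $u^1=\lfloor w^1+1-\theta\rfloor$. Each $u^i$ is integer and vanishes outside $S_i$. Moreover, $u^0+u^1=w$ except for the finitely many $\theta$ that make some $w^0_j+\theta$ an integer. By (9), the average of $H_0(u^0)+H_1(u^1)$ over $\theta$ is at most $\mu$. So some non-exceptional $\theta$ gives a value of at most $\mu$.

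Lemmas 13 and 4 provide integer solutions of (4) for $u^0$ and $u^1$, with costs $H_0(u^0)$ and $H_1(u^1)$. Together they form an integer dual solution for $w$ of cost at most $\mu$, which is therefore optimal. □

**Corollary 15** *Consider two cumulative constraints, each on its own set of identical tasks, where the two sets may overlap. If each has integer $r_0,r_1,p_0$ and satisfies (5), then their inequalities together define an integral polytope containing all common schedules.*

*Proof* Proposition 6 gives the containment. The joint system is TDI by Theorems 9 and 14, and its right-hand sides are integers by (6). By the theorem of Edmonds and Giles [3], a rational TDI system with integer right-hand sides defines an integral polyhedron. □

## 5 Conclusions

For a feasible cumulative constraint on identical tasks, sorting the start times confines every schedule between an earliest schedule $a$ and a latest schedule $b$. One may switch from $a$ to $b$ at any position, and this fact gives both the convex hull and its g-polymatroid structure. The only comparison of rounded quantities in the proof is $\lfloor\alpha\rfloor+\lfloor\beta\rfloor\le\lfloor\alpha+\beta\rfloor$. When examining another global constraint for the same structure, it may likewise be easier to exhibit tight solutions than to verify (1)–(3) from closed formulas.
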